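# Understanding How Many Labels the Server Needs in Federated Learning with Incomplete Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In server-assisted federated learning (SA-FL), a labeled dataset at the server compensates for clients that never participate. The existing guarantee for SA-FL assumes that the training and target distributions are suitably related, and it does not say how large the server's dataset must be. We drop this assumption and let the server choose which of its unlabeled points to have labeled. Suppose the hypothesis class has VC dimension $d$, star number $\mathfrak s$ and best-in-class error at most $\nu$, and an adversarially chosen fraction $\rho$ of the client data is missing. We prove that
$$O\!\left(\frac{d\nu^2}{\epsilon^2}\right)+\widetilde O\!\left(\min\Big\{\mathfrak s,\frac{\rho d}{\epsilon}\Big\}\right)$$
server labels suffice for excess error $\epsilon\ll\rho$. In the worst case over classes with given $d$ and $\mathfrak s$, this is optimal up to logarithmic factors. The saving by the factor $\rho$ disappears if the server labels random points, or if the affected clients lie instead of staying silent. We also determine the label complexity under the Bernstein noise condition. The case $\rho=1$ is classical agnostic active learning, where our bound improves the star-number term from $d\mathfrak s$ to the optimal $\mathfrak s$.

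## 1 Introduction

Federated learning (FL) trains a shared model on data that stays with the clients (McMahan et al., 2017). In deployed systems, some clients never take part, and their absence may depend on their data. Yang et al. (2024) call this *incomplete client participation*. They show that if only a fraction $\omega$ of the data participates, every learner can be forced to have error of order $\rho=1-\omega$, however much data each client holds.

The remedy they study is *server-assisted federated learning* (SA-FL), in which the server holds labeled data from the target distribution. Its appeal is that this dataset should be small enough to label by hand. Their generalization bound, however, assumes that the pooled training distribution is "positively related" to the target. The size of the server's dataset enters the bound only through the total sample size and the constants of that assumption. This leaves the basic design question open:

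> **(Q1)**: How many labels must the server obtain, even when client data is unlimited?

If the server labels random points, it needs as many in the worst case as it would need without any clients (Remark 1). But a server that pays for labels can choose the points. This leads to a second question:

> **(Q2)**: Can the participating clients reduce the number of server labels, with no assumption linking them to the missing clients?

Choosing points is delicate under label noise, because noise can imitate the traces left by missing data. Hence our third question:

> **(Q3)**: Is there an algorithm that attains the optimal number of labels under arbitrary noise?

Our contributions are as follows.

- We prove a lower bound on the number of server labels that holds for any amount of client data (Theorem 1).
- We prove a matching upper bound (Theorem 2). Missing data leaves holes that the server can locate using unlabeled data alone. In the noiseless case, the worst-case cost falls from $\Theta(d/\epsilon)$ to $\Theta(\rho d/\epsilon)$. Under the noise condition of Yang et al. (2024), we determine the cost up to one logarithm, without their relatedness assumption (Theorem 3).
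- We propose the SCOUT (<u>s</u>erver-side <u>c</u>overing <u>o</u>f <u>u</u>ntrusted <u>t</u>erritory) algorithm. Its server stage is a new agnostic active learner (Theorem 4). It shows that, for every nontrivial class with finite star number and all small $\epsilon$, agnostic active learning has label complexity $\widetilde\Theta(d\nu^2/\epsilon^2+\mathfrak s)$.

## 2 Related Work

We discuss three lines of research.

**1) Client Participation in Federated Learning:** Methods for unknown or nonstationary participation correct the updates of clients that eventually appear (Wang & Ji, 2024; Xiang et al., 2026). Shared auxiliary data was used empirically by Zhao et al. (2018). We adopt the worst-case participation model of Yang et al. (2024), in which an adversary sees the clients' samples and removes some of them.

**2) Domain Adaptation:** Ben-David et al. (2010) and Hanneke & Kpotufe (2019) quantify the value of random target labels. Harding et al. (2026) study budgeted data collection from biased sources. Chosen target labels have been analyzed under covariate shift with smoothness assumptions (Berlind & Urner, 2015; Kpotufe & Martinet, 2018), and with known logging propensities (Yan et al., 2018). We need none of these assumptions. Our client stage adapts the greedy rejection of disagreement regions introduced by Goldwasser et al. (2020).

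**3) Agnostic Active Learning:** The lower bound $\Omega(d\nu^2/\epsilon^2)$ is due to Kääriäinen (2006) and Beygelzimer et al. (2009). Hanneke & Yang (2015) introduced the star number. In the noiseless case they proved the lower bound $\Omega(\min\{\mathfrak s,1/\epsilon\})$ and the upper bound $\widetilde O(\min\{\mathfrak s,d/\epsilon\})$. Our hard instances are variants of the ones in these works.

The best agnostic upper bound known to us is
$$O(d\nu^2/\epsilon^2)+\widetilde O(\min\{d\mathfrak s,\ d/\epsilon\}),$$
due to Hanneke (2025). We take from that work the idea of isolating a region of mass $O(\nu)$ and using a separate classifier there. Our method for finding the region is different, and it replaces $d\mathfrak s$ by $\mathfrak s$.

The method draws on the exponential mechanism (McSherry & Talwar, 2007), generalization through stability (Dwork et al., 2015), and PAC-Bayesian change of measure (Catoni, 2007). It also uses the closure algorithm (Helmbold et al., 1990) and its link to the star number (Hanneke, 2024). The new ingredient is a prior on regions under which covering a set costs only an amount proportional to its mass, with no dependence on $d$.

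## 3 Label Complexity of Federated Learning with Incomplete Client Participation

We first set up the model. Section 3.1 then addresses Q1, and Section 3.2 addresses Q2.

Let $P$ be the target distribution on $\mathcal X\times\{0,1\}$. For a region $B\subseteq\mathcal X$, write $P(B)$ for its mass and $P_B$ for $P$ conditioned on $x\in B$. Let $\mathcal H$ be a class of binary classifiers with VC dimension $1\le d<\infty$. We assume that the sets constructed below are measurable, as holds when $\mathcal H$ is countable.

**Definition 1 (Generalization and Excess Errors).** The error of a classifier $f$ is $\mathcal R_P(f)=P(f(x)\ne y)$. Its excess error is $\varepsilon_P(f)=\mathcal R_P(f)-\mathcal R_P(h^*)$, where $h^*$ minimizes $\mathcal R_P$ over $\mathcal H$ and is assumed to exist.

**Definition 2 (Star Number; Hanneke & Yang, 2015).** Points $x_1,\dots,x_k$ form a *star* if there are $h_0,\dots,h_k\in\mathcal H$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. The star number $\mathfrak s\in[d,\infty]$ is the supremum of the sizes of stars.

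The clients jointly hold a sample $S\sim P^n$. A *participation process* sees $S$ and removes at most $\rho n$ samples. It may be randomized and may depend on $P$. The learner knows $n$ and $\rho$ and has access to the remaining data $S_c$.

The server has unlimited unlabeled data, so we let it sample from the input marginal of $P$ and evaluate masses of regions. To obtain a label, it names a region $B$ of positive mass, draws unlabeled points until one falls in $B$, and has that point labeled. Thus one label buys one sample from $P_B$. The output classifier need not belong to $\mathcal H$.

**Definition 3 (Label Complexity).** $N_\delta(\epsilon,\nu,\rho,n)$ is the smallest label budget with which some learner achieves $\varepsilon_P(\hat h)\le\epsilon$ with probability at least $1-\delta$, for every participation process and every $P$ with $\mathcal R_P(h^*)\le\nu$. The same quantity without client data is denoted $\mathcal M_\delta(\epsilon,\nu)$.

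We fix $\delta\in(0,1/10]$ and abbreviate the first quantity by $N$. The constants $c,C>0$ depend only on $\delta$, and $\log$ has base two.

### 3.1 Limits of Server-Assisted Federated Learning

Empirical risk minimization (ERM) on $S_c$ has excess error $\rho+O(\sqrt{d/n})$, so server labels matter when $\epsilon$ is below $\rho$. Let $\mathcal H_{d,\mathfrak s}$ be the class, on the domain $\{0,1,\dots,\mathfrak s\}$, of indicators of subsets of $\{1,\dots,\mathfrak s\}$ with at most $d$ elements. It has VC dimension $d$ and star number $\mathfrak s$, which may be infinite.

**Theorem 1 (Lower Bound on Server Labels).** *Let $\mathfrak s\ge3$, $\nu\in[0,1/2]$ and $\epsilon\le\rho/200$. For every $n$ and every class,*
$$N\ge c\left(\frac{d\nu^2}{\epsilon^2}+d+\min\Big\{\mathfrak s,\frac\rho\epsilon\Big\}\right).$$
*For the class $\mathcal H_{d,\mathfrak s}$,*
$$N\ge c\left(\frac{d\nu^2}{\epsilon^2}+\min\Big\{\mathfrak s,\frac{\rho d}\epsilon\Big\}\right).$$

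*Proof Sketch.* We hide one special point in each of several blocks of points. Each label is either informative or a fair coin, and the missing clients hold all the informative ones. The server must then search the blocks on its own. The budget $\rho$ determines how large the blocks can be. Full proofs of all results are in Appendix A.

### 3.2 The Label Complexity of Server-Assisted Federated Learning

Our main result attains this limit. Up to logarithms, it requires only that the clients hold the usual agnostic sample size.

**Theorem 2 (Label Complexity of SA-FL).** *Let $\epsilon\le\rho$ and $n\ge Cd\epsilon^{-2}\log^2(2/\epsilon)$. For every class,*
$$N\le C\left(\frac{d\nu^2}{\epsilon^2}+\min\Big\{\mathfrak s\log^5\frac{2\rho}\epsilon,\ \frac{\rho d}\epsilon\log^2\frac{2\rho}\epsilon\Big\}\right).$$
*If $\nu=0$, then also $N\le C\rho d/\epsilon$.*

The bound depends on $\epsilon$ only through $\rho/\epsilon$ and $\nu/\epsilon$. For example, if $\nu=O(\rho)$, then $O(d)$ labels lower the error floor of order $\rho$ by any prescribed constant factor, however small $\rho$ is.

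**Remark 1.** The saving needs chosen labels, client data and honest clients together. For $\mathcal H_{d,\infty}$, with $\nu=0$, $\epsilon\le\rho/200$ and $n$ as in Theorem 2, the label complexities are:

| Server labels | Client data | Labels needed |
|---|---|---|
| i.i.d. from $P$ | fraction $\rho$ missing | $\Theta(d/\epsilon)$ |
| chosen | none | $\Theta(d/\epsilon)$ |
| chosen | fraction $\rho$ adversarially mislabeled | $\Theta(d/\epsilon)$ |
| chosen | fraction $\rho$ missing | $\Theta(\rho d/\epsilon)$ |

With noise, i.i.d. labels remain subject to the classical lower bound $\Omega(d(\nu+\epsilon)/\epsilon^2)$. The last two rows separate absent clients from Byzantine ones. Removing samples changes the input distribution, which the server can detect, whereas flipping labels does not.

Theorems 1 and 2 match up to logarithms for every class with $\mathfrak s\le\rho/\epsilon$, and for $\mathcal H_{d,\mathfrak s}$ at all values of $d$ and $\mathfrak s$. For the remaining classes, the next result identifies SA-FL with ordinary active learning at a coarser scale.

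**Proposition 1 (Rescaling).** *Suppose all hypotheses agree at some point; adjoining such a point changes neither $d$ nor $\mathfrak s$. If $\epsilon,\nu\le\rho$ and $n$ is as in Theorem 2, then*
$$\mathcal M_{2\delta}\Big(\frac{\epsilon}{\delta\rho},\frac{\nu}{\delta\rho}\Big)\le N\le\mathcal M_{\delta/2}\Big(\frac{\epsilon}{24\rho},\frac{\nu}{12\rho}\Big).$$

We next turn to the noise model of Yang et al. (2024), in which the best-in-class error may be large.

**Assumption 1 (Bernstein Condition).** For some $a\ge1$ and $\beta\in[0,1]$, every $h\in\mathcal H$ satisfies $P(h\ne h^*)\le a\,\varepsilon_P(h)^\beta$.

**Theorem 3 (SA-FL under the Bernstein Condition).** *Define $N^{\mathrm B}$ like $N$, with Assumption 1 in place of $\mathcal R_P(h^*)\le\nu$. Let $\epsilon\le\rho/200$, and put*
$$\Delta=\min\{1,a\epsilon^\beta\},\qquad \Psi=\frac{d\Delta}{\epsilon^2}\min\Big\{1,\frac{\rho\Delta}\epsilon\Big\}.$$
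*For every class, $N^{\mathrm B}\le C\Psi\log(1/\epsilon)$ once $n\ge Cd\Delta\epsilon^{-3}\log^2(1/\epsilon)$. For $\mathcal H_{d,\infty}$, we have $N^{\mathrm B}\ge c\Psi$ for every $n$.*

**Remark 2.** For constant $a$, the worst-case label complexity is $\widetilde\Theta(\min\{d\epsilon^{\beta-2},\rho d\epsilon^{2\beta-3}\})$. The first term is the cost of centralized learning, so the clients help when $\rho\ll\epsilon^{1-\beta}$. The proof chooses the labeled points so that a one-sided relatedness inequality, (4) below, holds by construction.

## 4 The SCOUT Algorithm for SA-FL

We now address Q3. SCOUT trains a federated model $f$, finds a small region $A$ outside which $f$ can be trusted, and spends all of its labels inside $A$.

> **Algorithm 1: The SCOUT Algorithm for SA-FL**
>
> *Client stage (no server labels)*
> 1. Compute an empirical risk minimizer $f\in\mathcal H$ on $S_c$.
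> 2. For a region $B$, let $P'(B)$ be $1/n$ times the number of samples of $S_c$ in $B$ that $f$ classifies correctly.
> 3. Set $A=\emptyset$. While some $F=\{h\ne f\}$ with $h\in\mathcal H$ satisfies $P'(F\setminus A)<\frac35P(F\setminus A)-\frac\epsilon8$, add $F$ to $A$.
>
> *Server stage*
>
> 4. Run the learner of Theorem 4 on $P_A$, with $v=1+4\nu/\epsilon$ and $u=4(5\rho+6\nu+\epsilon)/\epsilon$. Call its output $g$.
> 5. Output $g$ on $A$ and $f$ elsewhere.

The client stage consists of $O(1/\epsilon)$ weighted ERM problems, whose objectives involve client data only through sums over clients. It returns a region of mass at most $5\rho+6\nu+\epsilon$. The server stage has the following guarantee.

**Theorem 4 (Agnostic Active Learning).** *For all $u\ge2$ and $v\ge1$, there is a learner that uses no client data and at most*
$$C\big(dv^2+\min\{\mathfrak s\log^5u,\ du\log^2u\}\big)$$
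*labels, with the following property. For every $P$ and every fixed $h\in\mathcal H$, with probability at least $1-\delta$,*
$$\mathcal R_P(\hat h)\le(1+1/v)\,\mathcal R_P(h)+1/u.$$

The bound with $du\log^2u$ is known up to logarithms (Hanneke, 2025). We include its short proof because the new bound, with $\mathfrak s\log^5u$, builds on it.

The core of the learner is a *covering step*. Given a classifier $f$, draw a Poisson number of unlabeled points, with mean $\lambda=6(\mathfrak s+1)$, and call them landmarks. Let $B$ be the union of all sets $\{h\ne f\}$ that contain no landmark. Then reweight the law of $B$ by a factor of two for each labeled mistake of $f$ that lies in $B$.

Two facts make this work. First, $B$ is determined by at most $\mathfrak s+1$ landmarks, so it tends to be small. Second, a set $F=\{h\ne f\}$ avoids all landmarks with probability $e^{-\lambda P(F)}$, independently of the landmarks elsewhere. The cost of covering $F$ therefore involves no union bound over $\mathcal H$, and hence no factor of $d$.

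Taking $u=2/\epsilon$ and $v=1+2\nu/\epsilon$, and using Theorem 1 with $\rho=1$, gives the following.

**Corollary 1.** *For every class and $\epsilon\le1$,*
$$\mathcal M_\delta(\epsilon,\nu)=O(d\nu^2/\epsilon^2)+\widetilde O(\min\{\mathfrak s,d/\epsilon\}).$$
*If $3\le\mathfrak s\le1/\epsilon$, $\epsilon\le1/200$ and $\nu\le1/2$, then*
$$c\Big(\frac{d\nu^2}{\epsilon^2}+\mathfrak s\Big)\le\mathcal M_\delta(\epsilon,\nu)\le C\Big(\frac{d\nu^2}{\epsilon^2}+\mathfrak s\log^5\frac1\epsilon\Big).$$

**Remark 3.** The second term in Corollary 1 is, up to logarithms, the noiseless bound of Hanneke & Yang (2015). Arbitrary noise therefore adds only the unavoidable $d\nu^2/\epsilon^2$ to that bound. The learner uses the input marginal only by sampling from regions it has constructed. Corollary 1 thus also holds in the usual pool-based model with an unlimited unlabeled pool.

## 5 Conclusion

We determined, up to logarithmic factors, how many labels a server needs in the worst case to compensate for incomplete client participation. No relation between participating and missing clients is required. The clients confine the problem to a region of mass $O(\rho+\nu)$, and a new active learner solves it there.

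Our results are statistical. They require unlabeled data from the target distribution, and we do not claim computational efficiency. The exact logarithmic factors and the least sufficient amounts of client and unlabeled data remain open.

## A Proofs

### A.1 Preliminaries

We use Sauer's lemma and two published facts.

**Fact 1 (Li et al., 2001).** Consider a class of events with VC dimension at most $V\ge1$, and let $\gamma,\xi\in(0,1/2]$. With probability at least $1-\delta$, the empirical measure $\hat P$ of at least $CV\log(1/\xi)/(\gamma\xi)$ independent samples satisfies
$$|\hat P(B)-P(B)|\le\gamma P(B)+\xi\quad\text{for all events }B\text{ in the class}.\tag{1}$$

**Fact 2.** ERM on $m$ samples has expected excess error $O(\sqrt{d/m})$ (Talagrand, 1994). If some hypothesis has zero error, then some learner has error at most $\epsilon$ with probability at least $1-\delta$ from $Cd/\epsilon$ samples (Hanneke, 2016).

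For a classifier $f$, define its error measure $\mathcal E_f(B)=P(x\in B,\ f(x)\ne y)$. For $h\in\mathcal H$ and $F=\{h\ne f\}$, define
$$\operatorname{reg}_h(f,A)=2\mathcal E_f(F\setminus A)-P(F\setminus A),$$
which is at most $\mathcal E_f(F\setminus A)$. On $F$, exactly one of $f$ and $h$ is correct. So if $\hat h$ equals $g$ on $A$ and $f$ elsewhere, then
$$\mathcal R_P(\hat h)-\mathcal R_P(h)=\operatorname{reg}_h(f,A)+P(A)\big[\mathcal R_{P_A}(g)-\mathcal R_{P_A}(h)\big].\tag{2}$$
Also, $P(A)\mathcal R_{P_A}(h)\le\mathcal R_P(h)$. Any step that would sample from a region of mass zero is skipped.

### A.2 Proof of Theorem 1 and Remark 1

Take a point $x_0$ and $b$ blocks of $q\ge2$ further points $x_{j,i}$, with $j\in[b]$ and $i\in[q]$. Suppose there is a labeling $f_0$ of these points with the following property: for every $I\in[q]^b$, some $h_I\in\mathcal H$ differs from $f_0$ on them exactly at the points $x_{j,I_j}$.

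Let $5\epsilon q\le\eta\le1$. Define $P_I$ by giving each block point mass $w=5\epsilon/(\eta b)$ and placing the remaining mass on $(x_0,f_0(x_0))$. At a block point, the label is *informative* with probability $\eta$, in which case it equals $h_I(x)$. Otherwise it is a fair coin. Then $h_I$ is Bayes optimal, its error is $5\epsilon q(1-\eta)/(2\eta)$, and each block point on which a classifier differs from $h_I$ adds $\eta w$ to its excess error.

**Lemma 1.** *Let $I$ be uniform, and suppose the client data is independent of $I$. If the expected number of server labels at block points is at most $bq/(160000\eta^2)$, then the excess error exceeds $\epsilon$ with probability at least $3/16$.*

*Proof.* Give each point an independent sequence of labels, which the server reads in order. Put $t=1/(400\eta^2)$ and $T=qt/20$.

Fix a block $j$, and abort the run just before it would read more than $T$ labels in that block. Let $\mathbb P_i$ be the law of this run given $I_j=i$. Let $\mathbb P_0$ be its law when all informative labels in block $j$ follow $f_0$.

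The two possible laws of a label at $x_{j,i}$ have Hellinger affinity $\sqrt{1-\eta^2}$. The laws of the first $\lfloor t\rfloor$ labels there are therefore within total variation distance $\eta\sqrt t=1/20$. Coupling these labels, and keeping all other randomness the same, gives
$$\mathbb P_i(\text{output is correct on block }j)\le\mathbb P_0(O_i)+\mathbb P_0(W_i)+\tfrac1{20}.$$
Here $O_i$ is the event that the output differs from $f_0$ on block $j$ exactly at $x_{j,i}$, and $W_i$ is the event that more than $t$ labels are read at $x_{j,i}$.

The events $O_i$ are disjoint, and at most $T/t=q/20$ of the events $W_i$ can occur together. The average of the right side over $i$ is thus at most $1/2+2/20$.

The expected number of labels at block points is at most $bT/20$. By Markov's inequality, the abort probability averaged over $j$ is at most $1/20$. So the original learner is correct on an expected fraction at most $13/20$ of the blocks. By Markov's inequality again, with probability at least $3/16$ it is correct on fewer than $4b/5$ blocks. Its excess error then exceeds $\eta wb/5=\epsilon$. ∎

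Suppose also that $q\le\rho/(100\epsilon)$. Consider the process that removes all informative samples at block points, unless there are more than $\rho n$ of them. Their expected number is $5\epsilon qn$, so the exception has probability at most $1/20$. Apart from the exception, the learner sees data that coincides with data independent of $I$. Since $3/16-1/20>1/10$, we obtain
$$\text{labels needed}\ \ge\ \frac{bq}{160000\,\eta^2}.\tag{3}$$

We apply (3) three times.

1. Take $q=2$ and $\eta=\min\{1,10\epsilon/\nu\}$, so that the error of $h_I$ is at most $\nu$. If $d\ge3$, use a shattered set and $b=\lfloor(d-1)/2\rfloor$. Otherwise use a star of size three and $b=1$. This gives $N\ge cd(1+\nu^2/\epsilon^2)$.
2. Take $\eta=1$, $b=1$ and $q=\lfloor\min\{\mathfrak s-1,\rho/(100\epsilon)\}\rfloor$, using a star of size $q+1$. This gives $N\ge c\min\{\mathfrak s,\rho/\epsilon\}$.
3. For $\mathcal H_{d,\mathfrak s}$ with $\mathfrak s\ge2d$, take $x_0=0$, $\eta=1$, $b=d$ and $q=\lfloor\min\{\mathfrak s/d,\rho/(100\epsilon)\}\rfloor$. This gives $N\ge c\min\{\mathfrak s,\rho d/\epsilon\}$. If $\mathfrak s<2d$, that bound already follows from item 1.

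This proves Theorem 1.

For Remark 1, first suppose the server has $m$ i.i.d. labels. In item 1, only $10\epsilon m/\eta$ of them fall on block points in expectation. Lemma 1 then forces $m\ge cd/(\eta\epsilon)$, which is of order $d(\nu+\epsilon)/\epsilon^2$.

The second row of the table is Theorem 1 with $\rho=1$. For the third row, take $\eta=1$, $b=d$ and $q=\lfloor1/(5\epsilon)\rfloor$, and let the adversary reset all client labels to $f_0$. This changes $5\epsilon n$ labels in expectation, so it exceeds the budget $\rho n$ with probability at most $1/40$. Lemma 1 gives the lower bound $cd/\epsilon$. The upper bounds in the table follow from Fact 2 and Theorem 2. ∎

### A.3 Proof of Theorem 2 and Proposition 1

Fix $\gamma,\xi\in(0,1/2]$ and let $\mathcal D=\{\{h\ne h'\}:h,h'\in\mathcal H\}$. Consider all events of the forms
$$A,\qquad (F\setminus A)\cap\{h(x)=y\},\qquad\{h(x)\ne y\},$$
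where $h\in\mathcal H$, $F\in\mathcal D$, and $A$ is a union of at most $1/\xi$ members of $\mathcal D$. By Sauer's lemma, this class has VC dimension $O((d/\xi)\log(1/\xi))$.

By Fact 1, if $n\ge Cd\log^2(1/\xi)/(\gamma\xi^2)$, then with probability at least $1-\delta/2$ the empirical measure $\hat P$ of the *full* sample $S$ satisfies (1) on this class. We work on this event, which does not involve the participation process.

**Lemma 2 (Locating the Holes).** *Let $S'\subseteq S$ be any subsample of size at least $(1-\kappa)n$, and let $P'$ be its counting measure divided by $n$. Let $\mathcal F\subseteq\mathcal D$. Start from $A=\emptyset$, and add a set $F\in\mathcal F$ to $A$ as long as one satisfies*
$$P'(F\setminus A)<(1-2\gamma)P(F\setminus A)-\xi.$$
*This stops after at most $1/\xi$ steps, and the final region has $P(A)\le\kappa/\gamma$.*

*Proof.* Each step adds mass more than $\xi$, which bounds the number of steps. If at least one step is taken, summing over the disjoint added pieces gives $P'(A)<(1-2\gamma)P(A)-\xi$. On the other hand, (1) gives
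$$P'(A)\ge\hat P(A)-\kappa\ge(1-\gamma)P(A)-\xi-\kappa.$$
Hence $\gamma P(A)\le\kappa$. ∎

*Proof of Theorem 2.* The client stage is the procedure of Lemma 2 with $\gamma=1/5$ and $\xi=\epsilon/8$, where $S'$ consists of the samples of $S_c$ that $f$ classifies correctly. On $S_c$, the classifier $f$ makes no more mistakes than $h^*$. By (1), we may therefore take $\kappa=\rho+\frac65\nu+\xi$. This gives
$$P(A)\le5\rho+6\nu+\epsilon.$$

Let $F=\{h^*\ne f\}$, $p=P(F\setminus A)$ and $e=\mathcal E_f(F\setminus A)$. The stopping rule and (1) give
$$\tfrac35p-\xi\le P'(F\setminus A)\le\hat P\big((F\setminus A)\cap\{f(x)=y\}\big)\le\tfrac65(p-e)+\xi.$$
Rearranging, $\operatorname{reg}_{h^*}(f,A)=2e-p\le\frac{10}3\xi\le\epsilon/2$.

Condition on $A$ and apply Theorem 4 to $P_A$ and $h^*$, with failure probability $\delta/2$. By (2),
$$\varepsilon_P(\hat h)\le\frac\epsilon2+\frac\nu v+\frac{P(A)}u\le\epsilon.$$

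It remains to count labels. If $\nu\le\rho$, then $u\le48\rho/\epsilon$, and the claimed bound follows because $d\le\mathfrak s$. If $\nu>\rho$, then $u\le48\nu/\epsilon$, and $dv^2+du\log^2u=O(d\nu^2/\epsilon^2)$.

If $\nu=0$, then $P(A)\le6\rho$. In place of Theorem 4, we can use the realizable learner of Fact 2 on $P_A$ with accuracy $\epsilon/(12\rho)$. ∎

*Proof of Proposition 1.* Let $z_0$ be the point where all hypotheses agree, together with their common label. For a distribution $Q$, let $Q^t$ be the mixture that draws from $Q$ with probability $t$ and otherwise returns $z_0$. Then $\mathcal R_{Q^t}(f)\ge t\mathcal R_Q(f)$ for every $f$, with equality on $\mathcal H$. A label request to $Q^t$ can be simulated with at most one request to $Q$.

For the upper bound, run the client stage, which gives $P(A)\le12\rho$. Put $t=P(A)/(12\rho)$. The best-in-class error under $(P_A)^t$ is at most $\nu/(12\rho)$. Excess error $\epsilon/(24\rho)$ under this distribution implies excess error at most $\epsilon/(2P(A))$ under $P_A$. Now use (2).

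For the lower bound, let $Q$ have best-in-class error at most $\nu/t$, where $t=\delta\rho$. Run the SA-FL learner on $Q^t$, removing all client samples drawn from $Q$. The remaining client data can be simulated without labels. The removal exceeds $\rho n$ samples with probability at most $\delta$. So with probability at least $1-2\delta$, the excess error under $Q$ is at most $\epsilon/t$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Apply Lemma 2 with $S'=S_c$, $\mathcal F=\mathcal D$, $\gamma=\epsilon/(20\Delta)$ and $\xi=\epsilon/20$. Then $P(A)\le\mu:=\min\{1,\rho/\gamma\}$. Draw
$$m=O\!\left(\frac{d\mu\log(1/\epsilon)}{\gamma\xi}\right)=O(\Psi\log(1/\epsilon))$$
labeled samples from $P_A$, with empirical measure $\hat P_A$. Output a minimizer over $\mathcal H$ of
$$\hat{\mathcal R}(h)=P'(x\notin A,\ h(x)\ne y)+P(A)\hat P_A(h(x)\ne y).$$

For $h\in\mathcal H$, put $F=\{h\ne h^*\}$ and $B=(F\setminus A)\cap\{h(x)=y\}$. The contribution of $A^c$ to $\varepsilon_P(h)$ is $P(F\setminus A)-2P(B)$. By the stopping rule, the inequality $P'\le\hat P$, and (1), its estimate satisfies
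$$P'(F\setminus A)-2P'(B)\ge P(F\setminus A)-2P(B)-4\gamma P(F\setminus A)-3\xi.$$

Inside $A$, apply Fact 1 to $P_A$ with parameters $(\gamma,\xi/\mu)$ and the events $F\cap\{h(x)=y\}$ and $F\cap\{h^*(x)=y\}$. With probability at least $1-\delta/2$, for all $h$, the contribution of $A$ is estimated within $\gamma P(F\cap A)+2\xi$. Therefore
$$\hat{\mathcal R}(h)-\hat{\mathcal R}(h^*)\ge\varepsilon_P(h)-4\gamma P(h\ne h^*)-5\xi\quad\text{for all }h\in\mathcal H.\tag{4}$$

If $\varepsilon_P(h)>\epsilon$, Assumption 1 gives $P(h\ne h^*)\le\Delta\,\varepsilon_P(h)/\epsilon$. The right side of (4) is then at least $\frac45\varepsilon_P(h)-\frac\epsilon4>0$, so $h$ is not a minimizer.

**Lower bound.** Use (3) for $\mathcal H_{d,\infty}$ with
$$x_0=0,\qquad b=d,\qquad\eta=\min\Big\{1,\frac{10\epsilon}\Delta\Big\},\qquad q=\Big\lfloor\min\Big\{\frac\rho{100\epsilon},\frac\eta{5\epsilon}\Big\}\Big\rfloor\ge2.$$
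We check Assumption 1. For $h\in\mathcal H_{d,\infty}$, let $r=P_I(h\ne h_I)$. Then $r\le2dw=10\epsilon/\eta$, and the excess error of $h$ is $\eta r$. If $\eta=1$, the assumption is immediate. Otherwise $r\le\Delta$, and
$$a(\eta r)^\beta\ge a\epsilon^\beta(r/\Delta)^\beta\ge r.$$
Since $\epsilon/\Delta\le\eta\le10\epsilon/\Delta$, the bound (3) is at least $c\Psi$. ∎

### A.5 Proof of Theorem 4

We first analyze the covering step for a general prior.

**Lemma 3 (Covering).** *Fix a distribution $Q$ on $\mathcal X\times\{0,1\}$, a classifier $f$ with error measure $\mathcal E$ under $Q$, and a region $F$. Let $\Pi$ be the law of a random region $B$. Suppose that, for some $\sigma,\tau\ge0$ and $\lambda>0$:*

- *(C1) $\mathbb E_\Pi\,\psi(B\cup F)\le e^\sigma\,\mathbb E_\Pi\,\psi(B)$ for every nonnegative $\psi$ that is increasing under inclusion.*
- *(C2) $\mathbb E_\Pi\,e^{\lambda Q(B)}\le e^\tau$.*

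*For a labeled sample $T$, let $c_T(B)$ be the number of its points in $B$ that $f$ misclassifies, and let $\Pi_T(dB)\propto2^{c_T(B)}\Pi(dB)$. Draw $T\sim Q^m$ and then $\hat B\sim\Pi_T$. Then*
$$\mathbb E\,\mathcal E(F\setminus\hat B)\le\frac{3\sigma}m,\qquad\mathbb E\,Q(\hat B)\le\frac{\tau+3m\,\mathbb E\,\mathcal E(\hat B)}\lambda.$$

*Proof.* Let $T_{-i}$ be $T$ without its $i$-th point. Adding one point multiplies each weight, and hence also the normalizing constant, by a factor in $[1,2]$. Thus
$$\tfrac12\Pi_{T_{-i}}\le\Pi_T\le2\,\Pi_{T_{-i}}.\tag{5}$$

For any sample $T$, condition (C1) gives
$$\mathbb E_{\Pi_T}2^{c_T(F\setminus B)}=\frac{\mathbb E_\Pi2^{c_T(B\cup F)}}{\mathbb E_\Pi2^{c_T(B)}}\le e^\sigma.$$
By Jensen's inequality, $\mathbb E_{\Pi_T}c_T(F\setminus B)\le\sigma/\ln2$. Apply this to a sample $T$ of size $m+1$. Exchangeability and (5) give
$$\mathbb E\,\mathcal E(F\setminus\hat B)=\frac1{m+1}\,\mathbb E\sum_{i=1}^{m+1}\mathbf 1[x_i\in F,\ f(x_i)\ne y_i]\;\Pi_{T_{-i}}(x_i\notin B)\le\frac{2\sigma}{(m+1)\ln2}.$$
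This proves the first bound, since $2/\ln2<3$.

For the second bound, let $T$ have size $m$. The normalizing constant of $\Pi_T$ is at least one, so $\mathrm{KL}(\Pi_T\|\Pi)\le(\ln2)\,\mathbb E_{\Pi_T}c_T(B)$. The Donsker–Varadhan inequality and (C2) give
$$\lambda\,\mathbb E_{\Pi_T}Q(B)\le\tau+(\ln2)\,\mathbb E_{\Pi_T}c_T(B).$$
Using (5), then the independence of $(x_i,y_i)$ from $T_{-i}$, and then (5) again,
$$\mathbb E\,c_T(\hat B)\le2\sum_{i=1}^m\mathbb E\,\mathbb E_{\Pi_{T_{-i}}}\mathcal E(B)\le4m\,\mathbb E\,\mathcal E(\hat B).$$
The claim follows because $4\ln2<3$. ∎

The next lemma uses the landmark prior. Its first bound has no additive term, however small the set $F$ is.

**Lemma 4 (Covering with $\widetilde O(\mathfrak s)$ Labels).** *Let $\mathfrak s<\infty$. Given a classifier $f$, a region $G$, an integer $J\ge1$ and $\theta\in(0,1]$, one can use $O(\mathfrak sJ^2/\theta)$ labels to produce a region $B\subseteq G$ with the following property. For every $h\in\mathcal H$, writing $F=\{h\ne f\}$,*
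$$\mathbb E\,\mathcal E_f\big((F\cap G)\setminus B\big)\le\theta\,P(F\cap G),\qquad\mathbb E\,P(B)\le2^{-J}+\frac{19J}\theta\,\mathcal R_P(f).$$

*Proof.* Put $s=\mathfrak s+1$ and $\lambda=6s$. For a finite collection $Z$ of points, let $B_Z$ be the union of all sets $\{h'\ne f\}$, $h'\in\mathcal H$, that contain no point of $Z$. Given a distribution $Q$, let $Z$ be a Poisson process whose intensity is $\lambda$ times the input marginal of $Q$. Let $\Pi$ be the law of $B_Z$.

*Condition (C1).* We have $B_Z\cup F\subseteq B_{Z\setminus F}$. The process $Z\setminus F$ has the law of $Z$ conditioned on $Z\cap F=\emptyset$, and this event has probability $e^{-\lambda Q(F)}$. So (C1) holds with $\sigma=\lambda Q(F)$.

*Condition (C2).* Choose a minimal $D=\{x_1,\dots,x_k\}\subseteq Z$ with $B_D=B_Z$. By minimality, for each $i$ some $h_i\in\mathcal H$ differs from $f$ on $D$ exactly at $x_i$. Then $x_2,\dots,x_k$ form a star with center $h_1$, so $k\le s$. Moreover, $B_D$ contains no point of $Z$. Summing over all subcollections of size at most $s$,
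$$e^{\lambda Q(B_Z)}\le\sum_{D\subseteq Z,\ |D|\le s}e^{\lambda Q(B_D)}\,\mathbf 1\big[(Z\setminus D)\cap B_D=\emptyset\big].$$
For $Y\sim\mathrm{Poisson}(\lambda)$ and $p\in[0,1]$, we have $\mathbb E\big[\binom Yk(1-p)^{Y-k}\big]=e^{-\lambda p}\lambda^k/k!$. Conditioning on the points of $D$ and taking $p=Q(B_D)$, we obtain
$$\mathbb E\,e^{\lambda Q(B_Z)}\le\sum_{k=0}^s\frac{\lambda^k}{k!}\le(6e)^s\le e^{\lambda/2}.$$
So (C2) holds with $\tau=\lambda/2$.

*Iteration.* Put $G_0=G$ and $m=\lceil3\lambda J/\theta\rceil$. For $j=1,\dots,J$, apply Lemma 3 with $Q=P_{G_{j-1}}$ and this prior, and set $G_j=G_{j-1}\cap\hat B$. The procedure does not depend on $h$. Multiplying the conclusions of Lemma 3 by $P(G_{j-1})$ gives
$$\mathbb E\big[\mathcal E_f((F\cap G_{j-1})\setminus G_j)\mid G_{j-1}\big]\le\frac\theta JP(F\cap G),$$
$$\mathbb E\big[P(G_j)\mid G_{j-1}\big]\le\frac12P(G_{j-1})+\frac{3m}\lambda\mathcal R_P(f).$$
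Return $B=G_J$. Summing the first inequality over $j$ proves the first claim. Iterating the second proves the other claim, since $6m/\lambda\le19J/\theta$. The number of labels is $Jm$. ∎

Covering leaves an error proportional to the mass of $F$. The next lemma turns this into a small additive regret. From now on, put
$$J=\lceil\log u\rceil,\qquad L=\lceil J/\theta\rceil.$$

**Lemma 5 (Peeling).** *Fix $f$ and $h$, and let $F=\{h\ne f\}$. Suppose that a routine, given any region $G$, returns $B\subseteq G$ with*
$$\mathbb E\,\mathcal E_f\big((F\cap G)\setminus B\big)\le\theta\big(P(F\cap G)+1/u\big).$$
*Starting from $A_0=\emptyset$, let $B_k$ be its output on $A_{k-1}^c$, and put $A_k=A_{k-1}\cup B_k$. Let $A=A_k$ for an independent uniform $k\in[L]$. Then $\operatorname{reg}_h(f,A)\le1/u$ with probability at least $1-9\theta$.*

*Proof.* Let $p_k=P(F\setminus A_k)$ and $e_k=\mathcal E_f(F\setminus A_k)\le p_k$. Suppose $2e_k-p_k>1/u$. Then $p_{k-1}\ge p_k>1/u$, and one of the following holds:

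1. $p_{k-1}>1/u$ and $e_k>p_{k-1}/4$.
2. $1/u<p_k<p_{k-1}/2$.

For each $k$, the first event has probability at most $8\theta$, by Markov's inequality conditionally on $A_{k-1}$. The second occurs for at most $J$ values of $k$, because $p_k$ is nonincreasing and $p_0\le1$. For uniform $k$, it thus has probability at most $J/L\le\theta$. ∎

*Proof of Theorem 4.* Fix $h\in\mathcal H$ and write $r=\mathcal R_P(h)$. Let $\theta$ be a small constant multiple of $\delta$. Each of the two learners below relies on a bounded number of events, each failing with probability $O(\theta)$. It suffices to prove
$$\mathcal R_P(\hat h)\le r+C(r/v+1/u),\tag{6}$$
since $u$ and $v$ can then be multiplied by a constant.

**Part 1: $O(dv^2+du\log^2u)$ labels.** Draw $O(du\log u)$ unlabeled points, and keep one hypothesis for each pattern that $\mathcal H$ realizes on them. By Sauer's lemma, the resulting class $\mathcal H_0$ has size $K$ with $\ln K=O(d\log u)$. By Fact 1, it contains some $h^\circ$ with $P(h^\circ\ne h)\le1/u$. Let $f$ be an empirical risk minimizer on $O(du\log u)$ labeled samples. Fact 1 with $\gamma=1/3$ gives $\mathcal R_P(f)\le2r+1/u$.

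Put $\lambda=u\max\{\ln K,L\}$ and $m=\lceil3\lambda/\theta\rceil$. Given a region $G$, define a prior as follows. For each $h'\in\mathcal H_0$, independently select $F'=\{h'\ne f\}\cap G$ with probability $e^{-\lambda P(F')}/K$. Let $B$ be the union of the selected sets.

Write $F=\{h^\circ\ne f\}$. Conditioning on the selection of $F\cap G$ shows that (C1) holds for this set, with $\sigma=\lambda P(F\cap G)+\ln K$. Also $\mathbb E\,e^{\lambda P(B)}\le(1+1/K)^K$, so (C2) holds with $\tau=1$. Lemma 3 with $Q=P$ gives
$$\mathbb E\,\mathcal E_f\big((F\cap G)\setminus\hat B\big)\le\theta\big(P(F\cap G)+1/u\big),\qquad\mathbb E\,P(\hat B)\le\frac1\lambda+\frac{12}\theta\,\mathbb E\,\mathcal E_f(\hat B).$$

Use this routine in Lemma 5. This costs at most $Lm=O(du\log^2u)$ labels and gives a region $A$ with $\operatorname{reg}_{h^\circ}(f,A)\le1/u$. The regions $B_k$ are disjoint, so
$$\mathbb E\,P(A)\le\frac L\lambda+\frac{12}\theta\,\mathcal R_P(f).$$
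By Markov's inequality, $P(A)\le C(r+1/u)$.

Finally, let $g$ be an empirical risk minimizer on $O(dv^2)$ samples from $P_A$. By Fact 2, $\mathcal R_{P_A}(g)\le\mathcal R_{P_A}(h^\circ)+1/v$. Output $g$ on $A$ and $f$ elsewhere. Identity (2), applied with $h^\circ$, gives $\mathcal R_P(\hat h)\le r+2/u+P(A)/v$, which implies (6).

**Part 2: $O(dv^2+\mathfrak s\log^5u)$ labels.**

*Step 1: a classifier with error $O(r+1/u)$.* Start with any $f$, and repeat the following update $J$ times. Apply Lemma 4 with $G=\mathcal X$ and with $1/4$ in place of $\theta$, obtaining $B$. On $B$, replace $f$ by an empirical risk minimizer on $O(dJ^2)$ samples from $P_B$. By Fact 2, we can make its expected excess error under $P_B$ at most $1/(304J)$.

Since $P(h\ne f)\le\mathcal R_P(f)+r$, identity (2) shows that the updated classifier $f'$ satisfies
$$\mathbb E[\mathcal R_P(f')\mid f]\le r+\frac{\mathcal R_P(f)+r}4+\frac{2^{-J}+76J\,\mathcal R_P(f)}{304J}\le\frac{\mathcal R_P(f)}2+\frac54r+\frac1u.$$
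After $J$ updates, $\mathbb E\,\mathcal R_P(f)\le3(r+1/u)$. This step uses $O(\mathfrak sJ^3)$ labels.

*Step 2: a small region outside which $f$ is good.* Apply Lemma 5 to $f$ and $h$, with the routine of Lemma 4. This uses $O(\mathfrak sJ^3)$ labels and gives $\operatorname{reg}_h(f,A)\le1/u$. Moreover,
$$\mathbb E\,P(A)\le L\Big(\frac1u+\frac{19J}\theta\,\mathbb E\,\mathcal R_P(f)\Big).$$
By Markov's inequality, $P(A)\le CJ^2(r+1/u)$.

*Step 3: learning inside the region.* Run the learner of Part 1 on $P_A$, with parameters $v$ and $u'=2J^2v$. Its output $g$ satisfies
$$P(A)\big[\mathcal R_{P_A}(g)-\mathcal R_{P_A}(h)\big]\le C\Big(\frac rv+\frac{P(A)}{u'}\Big)\le\frac{C(r+1/u)}v.$$
Output $g$ on $A$ and $f$ elsewhere. Identity (2) gives (6).

Step 3 uses $O(dv^2+dJ^2v\log^2(2Jv))$ labels. By Young's inequality,
$$J^2v\log^2(2Jv)\le CJ^{2.1}v^{1.1}\le C(v^2+J^5).$$
Since $d\le\mathfrak s$, the three steps together use $O(dv^2+\mathfrak sJ^5)$ labels.

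Running whichever of the two learners has the smaller budget proves the theorem. ∎
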